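# Multi-armed Bandit Problems with History of Unknown Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that inherits historic data is rarely told how the data were collected. We measure the cost of this by the ratio of its worst-case regret to that of the best algorithm that knows the collection procedure. We consider $K$ Gaussian arms of unit variance, a known horizon $n$, and between one and $M$ historic observations per arm. For fixed sample sizes the optimal ratio is one. When $n$ and $M$ are sufficiently large polynomials in $K$, we show that it is $K^{1/3}$ for randomized sample sizes and $K^{1/2}$ for adaptive sampling and stopping, both up to logarithmic factors. Any algorithm that is optimal up to a constant for all fixed sample sizes loses nearly a factor $K$ on some randomized design. For two arms and $M\ge n^3$, adaptive stopping forces a ratio of at least $(\log n)^{1/4-o(1)}$, whereas randomization alone costs a constant.

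## 1 Introduction

Search engines, recommender systems and clinical trials often hold observations of their options before online learning begins. Shivaswamy and Joachims [14] formalized this as the bandit problem with history. They showed that logarithmically many observations per arm can make the regret constant, and they asked for lower bounds. Their algorithms have no say in how the history is gathered, and their analysis treats the number of observations of each arm as a constant. The same numbers, however, can arise in different ways. Suppose that one arm has far fewer observations than the rest:

- It is a new ranking function, and the test plan gave it a small budget.
- The test ran short of money, and one function was picked by lot to be cut short.
- It is a treatment whose trial was halted after a look at the interim results.

We call these *fixed*, *randomized* and *adaptive* collection. The records need not reveal which took place. This raises the question of whether one algorithm can use every history about as well as an algorithm that knows where the history came from.

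For fixed sample sizes the problem is well understood. Instance-dependent lower bounds follow from [5] and [4], and the worst-case regret is known up to logarithmic factors [4, 13]. Histories produced by data-dependent policies are considered in [1, 11], which give instance-dependent guarantees.

The closest work in spirit concerns estimation. Robins and Ritov [12] showed that ignoring known sampling probabilities can be very costly. Ma et al. [10] determined, up to a logarithmic factor, the competitive ratio between unknown and known logging policies for off-policy evaluation from independent samples. We take our performance measure from them. For a Bayesian with a fixed prior, the collection procedure is irrelevant [3]. We know of no earlier bound on the cost of not knowing it for worst-case bandit regret.

This paper determines that cost for Gaussian arms, up to powers of $\log(nMK)$. Here $c$ and $C$ are universal constants.

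| Collection | Lower bound on the ratio | Conditions for the lower bound | Upper bound |
|---|---|---|---|
| fixed | $1$ | none | $1$ |
| randomized | $cK^{1/3}/(\log K)^{1/6}$ | $n\ge CK^{2/3}$, $M\ge nK^2$ | $CK^{1/3}\log^C(nMK)$ |
| adaptive | $c\sqrt K$ | $M\ge CnK^3$ | $C\sqrt K\log^C(nMK)$ |

The last upper bound holds against every sampling and stopping rule, and its algorithm reads only counts and sample means. We also show that the logarithmic factor in that bound cannot be removed entirely.

## 2 Problem Definition and Notation

There are $K\ge2$ arms. Under the instance $\mu\in\mathbb R^K$, the observations of arm $j$, first historic and then online, are read from a sequence of independent $\mathcal N(\mu_j,1)$ variables. The sequences of different arms are independent. We write $\Delta_j=\max_k\mu_k-\mu_j$. The positive universal constants $c,C$ may change from line to line.

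A *logger* $\lambda$ repeatedly chooses an arm to observe, until it decides to stop. It may use past observations and private randomness, but it does not know $\mu$. It ends with $H_j$ observations of arm $j$, where $1\le H_j\le M$, and reports all of them. The class of all loggers is $\mathcal L_{\rm ad}$. Those whose choices ignore the observed values form $\mathcal L_{\rm rand}$, and the deterministic ones among these form $\mathcal L_{\rm fix}$.

An algorithm $\pi$ knows $n,M,K$, receives the history, and plays $n$ rounds. Let $T_j$ be its number of online pulls of arm $j$. Its regret, its worst-case regret, and the minimax regret for a known logger are
$$R(\pi,\lambda,\mu)=\sum_j\Delta_j\mathbf E_\mu[T_j],\qquad W(\pi,\lambda)=\sup_\mu R(\pi,\lambda,\mu),\qquad V(\lambda)=\inf_\pi W(\pi,\lambda).$$
The *ratio* of $\pi$ on a class $\mathcal L$ is
$$\rho(\pi,\mathcal L)=\sup_{\lambda\in\mathcal L}\frac{W(\pi,\lambda)}{V(\lambda)}.$$

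At any moment, $s_j$ and $x_j$ denote the number and the mean of all observations of arm $j$ so far. Together they form the *state*. Put $\sigma_j=s_j^{-1/2}$ and
$$f_j(y)=\exp\big(-s_j(x_j-y)^2/2\big)\le1 .$$
Suppose the history is extended by any rule that takes a bounded number of further observations, possibly none. The likelihood ratio of the extended data between instances $\nu$ and $\mu$ is $L^\nu=\prod_j f_j(\nu_j)/f_j(\mu_j)$, evaluated in the final state.

Both our lower and our upper bounds rest on the following form of the usual change-of-measure argument [7]. In it, $\pi$ sees only the original history and draws its own online rewards.

**Lemma 1** *Let $\nu^-$ and $\nu^+$ differ only in arm $i$, by at most $\delta$, and let arm $i$ exceed every other arm by at least $g>0$ under $\nu^+$. Let $Z\ge0$ be a function of the extended data with $L^{\nu^-}\ge\alpha Z$ and $L^{\nu^+}\ge\beta Z$, where $\alpha,\beta>0$. Then every algorithm $\pi$ satisfies*
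$$\mathbf E_\mu[Z]\le\frac{2\,\mathbf E_{\nu^-}[T_i]}{\alpha m}+\frac{4R(\pi,\lambda,\nu^+)}{\beta ng},\qquad m:=\min(n/2,\delta^{-2}).$$

**Proof** Given the history, let $\phi$ be the probability of $T_i\ge\lceil m\rceil$ under $\nu^-$, and $\psi$ the probability of its complement under $\nu^+$. These events depend on the online rewards of arm $i$ only through the first $\lceil m\rceil-1$. The two laws of those rewards have Kullback–Leibler divergence at most $1/2$, so Pinsker's inequality gives $\phi+\psi\ge1/2$. Hence
$$\mathbf E_\mu[Z]\le2\mathbf E_\mu[Z\phi]+2\mathbf E_\mu[Z\psi]\le2\mathbf E_{\nu^-}[\phi]/\alpha+2\mathbf E_{\nu^+}[\psi]/\beta .$$
Markov's inequality bounds the first term. For the second, $T_i<\lceil m\rceil$ implies $T_i<n/2$, which costs at least $ng/2$ under $\nu^+$. ∎

**Corollary 2** *Let $\lambda\in\mathcal L_{\rm rand}$, $s\ge1$ and $i\ne j$. Let $\nu$ give arm $i$ the mean $1/(2\sqrt s)$ and all other arms the mean zero. Every algorithm $\pi$ satisfies*
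$$\mathbf P[H_j\le s]\le\frac{4\,\mathbf E_\nu[T_j]}{\min(n/2,s)}+\frac{16\,W(\pi,\lambda)\sqrt s}{n}.\tag{1}$$
*Consequently,*
$$\mathbf P[H_j\le s]\le32V(\lambda)\sqrt s/n\quad\text{for } s\ge n,\tag{2}$$
$$\sum_j\mathbf P[H_j\le s]\le32V(\lambda)\big(1/\sqrt s+K\sqrt s/n\big)\quad\text{for } s\le n.\tag{3}$$
*Moreover, $V(\lambda)\ge1/(32\sqrt M)$ for every $\lambda\in\mathcal L_{\rm ad}$.*

**Proof** Take $\mu=\nu^-=\nu$, raise arm $j$ to $1/\sqrt s$ to obtain $\nu^+$, and let $Z=\mathbf 1\{H_j\le s\}\min(1,L^{\nu^+})$. The counts are independent of the reward sequences, so Pinsker's inequality gives $\mathbf E[Z]\ge\mathbf P[H_j\le s]/2$. Lemma 1 now gives (1).

Since $\sum_{j\ne i}\mathbf E_\nu[T_j]\le2\sqrt s\,W(\pi,\lambda)$, we obtain (2). Using two different values of $i$, we obtain (3).

Finally, an algorithm with $M$ observations of each arm can simulate any logger. Applying (2) to this design with $s=\max(n,M)$ proves the last claim. ∎

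In the lower bounds, $\varepsilon$ denotes the largest absolute error, over all arms, of the mean of the first $M$ entries of an arm's sequence. It satisfies $\mathbf E[\varepsilon]\le\sqrt{2\log(2K)/M}$.

## 3 A Naive Algorithm

The obvious approach is to read off the counts $H_j$ and run a minimax algorithm for those counts. This shows that $\inf_\pi\rho(\pi,\mathcal L_{\rm fix})=1$. The next theorem shows that this approach, and every other one that is comparably good on fixed designs, can be far from optimal once the counts are random.

**Theorem 3** *Let $B\ge1$, $n\ge CB^2$ and $M\ge nK^2$. If $\rho(\pi,\mathcal L_{\rm fix})\le B$, then*
$$\rho(\pi,\mathcal L_{\rm rand})\ge\frac{cK}{B^2\sqrt{\log K}} .$$
*In particular, if $n\ge CK^{2/3}$ and $M\ge nK^2$, every algorithm has $\rho(\pi,\mathcal L_{\rm rand})\ge cK^{1/3}/(\log K)^{1/6}$.*

The proof uses a two-armed subroutine. With gap $\Delta$, the algorithm MOSS [2] has regret at most $39\sqrt{2n}+\Delta$ [9, Theorem 9.1]. Suppose we have an estimate $\hat d\sim\mathcal N(d,v)$, where $v\le2$ and $d$ is within $\epsilon_0$ of the difference of the two means. *Guarded MOSS* follows the sign of $\hat d$ in all rounds if $|\hat d|>\sqrt n$, and runs MOSS otherwise. The first branch costs at most $n|d|e^{-(|d|+\sqrt n)^2/4}+n\epsilon_0$. In the second, $\Delta\le\sqrt n+|\hat d-d|+\epsilon_0$. The regret is therefore at most $C(\sqrt n+n\epsilon_0)$.

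**Proof** Fix an integer $1\le h\le n/2$ and put $\sigma=h^{-1/2}$. For $j\ge2$, let $\lambda_j$ take $h$ observations of arm $j$ and $M$ of every other arm. Let $\bar\lambda$ run $\lambda_J$ for a uniformly random $J\in\{2,\dots,K\}$. In either case, let $i$ be the empirically best of the fully sampled arms. Its mean is within $2\varepsilon$ of the best of those arms.

Running guarded MOSS on arms $i$ and $j$ shows that $V(\lambda_j)\le C_1\sqrt n$ for a universal $C_1\ge1$.

For $\bar\lambda$, play $J$ throughout if $x_J\ge x_i+\sigma\sqrt{2\log K}$, and play $i$ otherwise. Put $d=\mu_J-x_i$ and fix an optimal arm $j^*$.

- Playing $J$ costs at most $(-d)_++\varepsilon$ per round. For $d<0$ it has conditional probability at most $K^{-1}e^{-d^2/(2\sigma^2)}$.
- Playing $i$ costs at most $2\varepsilon+\mathbf 1\{J=j^*\}d_+$ per round. When it happens, $d\le\sigma\sqrt{2\log K}+|x_J-\mu_J|$.

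Since $\mathbf P[J=j^*]\le1/(K-1)$ and $M\ge hK^2$, it follows that
$$V(\bar\lambda)\le Cn\sigma\sqrt{\log K}/K.\tag{4}$$

Now choose $h=\lfloor n/(32BC_1)^2\rfloor$. Apply (1) to $\lambda_j$ with $s=h$, taking arm 1 as the best arm of $\nu$. The last term is at most $1/2$, so $\mathbf E_\nu[T_j]\ge h/8$ and $R(\pi,\lambda_j,\nu)\ge\sqrt h/16$. The instance $\nu$ is the same for all $j$. Hence $W(\pi,\bar\lambda)\ge\sqrt h/16$, and dividing by (4) proves the first claim.

For the second, take $B=\rho(\pi,\mathcal L_{\rm rand})$. Either $B>K^{1/3}$, or the first claim gives $B^3\ge cK/\sqrt{\log K}$. ∎

## 4 Lower Bounds for Stopped Histories

An adaptive logger can stop exactly when the evidence is borderline. Our examples stop when a normalized difference of means falls in $[z,z+1/z]$, for some $z\ge1$. For a standard Gaussian $\xi$, define $p(a)=\mathbf P[z\le a+\xi\le z+1/z]$. Bounding the density on this interval gives
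$$p(a)\le z^{-1}\exp\big(-\operatorname{dist}(a,[z,z+1/z])^2/2\big).\tag{5}$$
It follows that
$$\sup_{a\ge0}a\,p(a)\le C,\qquad\sup_{a\le0}|a|\,p(a)\le z^{-2}e^{-z^2/2}.\tag{6}$$
Bounding the density from below gives
$$p(a)\ge cz^{-1}e^{-z^2/2}\ \text{ if }|a|\le2/z,\qquad p(a)\ge c/z\ \text{ if }|a-z|\le1/z.\tag{7}$$

**Theorem 4** *If $M\ge CnK^3$, every algorithm has $\rho(\pi,\mathcal L_{\rm ad})\ge c\sqrt K$.*

**Proof** Define $z\ge1$ by $z^2e^{z^2/2}=2\sqrt K$. Put $h=\lceil4z^2n\rceil$ and $\sigma=h^{-1/2}$. The assumption on $M$ gives $\mathbf E[\varepsilon]\le\sigma/(2K)\le\sigma/(2z)$.

For $j\ge2$, the logger $\lambda_j$ takes $M$ observations of each arm other than $j$. Let $\hat x$ be the largest of their sample means. It then takes $h$ observations of arm $j$ and stops if $(x_j-\hat x)/\sigma\in[z,z+1/z]$. Otherwise it completes arm $j$ to $M$ observations. Given $\hat x$, it stops early with probability $p((\mu_j-\hat x)/\sigma)$. Let $\bar\lambda$ be the uniform mixture of the $\lambda_j$.

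Without an early stop, the empirically best arm costs at most $2\varepsilon$ per round. After an early stop, the two kinds of logger call for opposite decisions.

- Under $\lambda_j$, play arm $j$. This costs at most $(\hat x-\mu_j)_++\varepsilon$ per round.
- Under $\bar\lambda$, play the arm that attains $\hat x$. This costs at most $2\varepsilon+\mathbf 1\{j=j^*\}(\mu_j-\hat x)_+$ per round, where $j^*$ is a fixed optimal arm.

By (6),
$$V(\lambda_j)\le Cn\sigma/\sqrt K,\qquad V(\bar\lambda)\le Cn\sigma/K.\tag{8}$$

Let $\nu$ give arm 1 the mean zero and all other arms the mean $-\sigma/z$. Obtain $\nu^j$ by raising arm $j$ to $z\sigma$. Let $E_j$ be the event that $\lambda_j$ stops early and $|\hat x|\le\sigma/z$. Markov's inequality and (7) give $\mathbf P_\nu[E_j]\ge cz^{-1}e^{-z^2/2}$.

On $E_j$ we have $x_j/\sigma\in[z-1/z,z+2/z]$, so the likelihood ratio of $\nu^j$ to $\nu$ is at least $e^{z^2/2-2}$. Apply Lemma 1 with $\mu=\nu^-=\nu$, $\nu^+=\nu^j$, $Z=\mathbf 1_{E_j}$, $g=z\sigma$ and $\delta=2z\sigma$, so that $m=n/2$. Multiplying the result by $n\sigma/z$ gives
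$$cn\sigma/\sqrt K\le R(\pi,\lambda_j,\nu)+W(\pi,\lambda_j)/\sqrt K .$$
Averaging over $j$ turns the first term on the right into $R(\pi,\bar\lambda,\nu)$. By (8), the averaged right side is at most $C\rho(\pi,\mathcal L_{\rm ad})\,n\sigma/K$. ∎

This proof hides from the algorithm which other arms might have been stopped. One can instead hide the other times at which the trial might have been stopped. That has an unbounded cost even for two arms.

**Theorem 5** *Let $K=2$, $n\ge C$ and $M\ge n^3$. Every algorithm has*
$$\rho(\pi,\mathcal L_{\rm ad})\ge c\,(\log n)^{1/4}/\sqrt{\log\log n}.$$

The proof is in the appendix.

## 5 Algorithms and Analysis

We now give two index algorithms that match Theorems 3 and 4 up to logarithmic factors. Put $\ell=10\sqrt{\log(nMK)}$, and write $a\lesssim b$ for $a\le C\ell^Cb$. In the analysis we fix $\lambda$ and $\mu$, abbreviate $V=V(\lambda)$, and number the arms so that $\mu_1\ge\dots\ge\mu_K$.

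Both algorithms use indices $I_j$ with $|I_j-x_j|\le\ell\sigma_j$. This lets us discard rare events. Let $D_j$ be the maximum, over $s\le n+M$, of $\sqrt s$ times the absolute error of the mean of the first $s$ observations of arm $j$. Let $D=\max_jD_j$. Then $\mathbf E[D^2]\le C\ell^2$ and $\mathbf P[D>\ell]\le C(nMK)^{-11}$.

Every arm that is played has $\Delta_j\le2(\ell+D)$. By the Cauchy–Schwarz inequality and the last claim of Corollary 2, any event of probability at most $C(nMK)^{-11}$ therefore contributes $\lesssim V$ to the regret.

### 5.1 Randomized History: Optimism with a Cutoff

The first algorithm is optimistic about arms with few observations and pessimistic about the rest. Related ways of favoring some arms over others appear in [8, 13].

> **Algorithm 1** (parameter $B\ge1$)
>
> Set $I_j=x_j+\ell\sigma_j$ if $s_j\le n/B^2$, and $I_j=x_j-\ell\sigma_j$ otherwise. In each round play an arm with the largest $I_j$.

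**Theorem 6** *For all $n,M,K$, Algorithm 1 has ratio $\lesssim B+K/B^2$ on $\mathcal L_{\rm rand}$. With $B=K^{1/3}$ the ratio is $\lesssim K^{1/3}$.*

**Proof** Assume $D\le\ell$. Put $s_0=n/B^2$ and $u_0=2\ell/\sqrt{\max(H_1,s_0)}$. In every round $I_1\ge\mu_1-u_0$. An arm with $\Delta_j>2u_0$ can thus be played only if $I_j>\mu_j+\Delta_j/2$. This requires $s_j\le s_0$ and $\Delta_j\le4\ell\sigma_j$. The regret on this event is therefore at most
$$2n\,\mathbf E[u_0]+\sum_{1\le s\le s_0}\frac{4\ell}{\sqrt s}\sum_j\mathbf P[H_j\le s].$$
By (3), the second term is $\lesssim V\sum_{s\le s_0}(1/s+K/n)\lesssim V(1+K/B^2)$.

For the first term we use (2). The event $H_1\le n$ contributes $\lesssim B\sqrt n\cdot V/\sqrt n=BV$. Each of the $\lesssim1$ dyadic ranges of $H_1$ between $n$ and $M$ contributes $\lesssim V$. ∎

For two arms no logarithmic factor is needed. Run guarded MOSS if $\min(H_1,H_2)\le n$, and otherwise play the empirically better arm. By (2), the regret at gap $\Delta$ is at most
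$$CV+CV\sum_{s\in\{n,2n,4n,\dots\}}\Delta\sqrt s\,e^{-s\Delta^2/4}\le CV.$$
So the growth in Theorem 5 cannot occur without adaptivity.

### 5.2 Adaptive History: Discounting Arms That Do Not Stand Out

Inequalities (2) and (3) fail for adaptive loggers, which may safely abandon an arm that looks bad. The algorithm must now judge whether a promising arm could be a lucky member of a large group of ordinary arms. To this end define
$$w_{jk}=\exp\left(-\frac{(x_j-x_k)_+^2}{2(\sigma_j^2+\sigma_k^2)}\right),\qquad N_j=\sum_{k=1}^Kw_{jk}.$$
We have $w_{jj}=1$, and for $k\ne j$,
$$w_{jk}=\max\{f_j(a)f_k(b):a\le b\}.\tag{9}$$
Thus $N_j$ is a likelihood-weighted count of the arms that might be as good as arm $j$.

> **Algorithm 2**
>
> Let $\tau_j=\max(1,n/s_j)$. Call arm $j$ *trusted* if $N_j\le\sqrt K\,\tau_j$. Set
> $$I_j=\begin{cases}x_j+\sigma_j\sqrt{2\log\max(1,\tau_j/\sqrt K)}&\text{if $j$ is trusted,}\\ x_j-\ell\sigma_j&\text{otherwise.}\end{cases}$$
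> In each round play an arm with the largest $I_j$.

The bonus has the form used in [6, 2]. It is calibrated so that a trusted arm satisfies
$$f_j(I_j)=\min(1,\sqrt K/\tau_j).\tag{10}$$

**Theorem 7** *For all $n,M,K$, Algorithm 2 has ratio at most $C\sqrt K\log^C(nMK)$ on $\mathcal L_{\rm ad}$.*

We have no formula for $V(\lambda)$, so the proof works by comparison. Whenever Algorithm 2 errs, we exhibit two instances on which an algorithm that knows $\lambda$ cannot do well simultaneously.

**Proof** Fix an algorithm $\pi'$ with $W(\pi',\lambda)\le2V$, and denote its pull counts by $T'_j$. We always apply Lemma 1 to $\pi'$. The history is extended by running Algorithm 2 until the first round whose state has a specified property. If there is no such round, we set $Z=0$.

*Regular states.* Call a state *regular* if, for all $j$,
$$|x_j-\mu_j|\le\ell\sigma_j\qquad\text{and}\qquad N_j\ge jf_j(\mu_j)/(4\ell^4).\tag{11}$$
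Call arm $k$ *calm* if $D_k^2\le8\log\ell$. A calm arm has $f_k(\mu_k)\ge\ell^{-4}$ at all times.

The Gaussian maximal inequality, applied on each of at most $\ell^2/8$ dyadic ranges of $s$, gives $\mathbf P[D_k>a]\le(\ell^2/4)e^{-a^2/4}$. So the arms are calm independently, each with probability at least $3/4$. By Hoeffding's inequality, outside an event of probability $Ke^{-\ell^2/8}\le(nMK)^{-11}$, at least half of the first $r$ arms are calm for every $\ell^2\le r\le K$.

For $k<j$, (9) gives $w_{jk}\ge f_j(\mu_j)f_k(\mu_k)$. This yields the second part of (11) when $j-1\ge\ell^2$. For smaller $j$ it follows from $N_j\ge1$. It therefore suffices to bound the regret incurred in regular states.

*Scales.* An arm is at *scale* $s\in\{1,2,4,\dots\}$ if $s\le s_j<2s$. There are $\lesssim1$ scales. For a given scale put
$$\sigma=s^{-1/2},\qquad\eta=\sigma/\ell,\qquad\tau=\max(1,n/s).$$
An arm at this scale has $\tau/2\le\tau_j\le\tau$. It is pulled at most $\min(n,s)=n/\tau$ times while there. It also satisfies
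$$f_j(y')\ge cf_j(y)\quad\text{if }|y-x_j|\le\ell\sigma_j\text{ and }|y'-y|\le6\eta.\tag{12}$$
For every arm $k$, at any scale, unimodality gives
$$f_k(y')/f_k(\mu_k)\ge f_k(y)\quad\text{if $y'$ lies between $\mu_k$ and $y$.}\tag{13}$$

Let $u=(\mu_1-I_1)_+$. A round with a regular state, in which an arm $j$ with $\Delta_j>0$ is played, falls into one of three cases:

1. $u\ge\Delta_j/\ell^2$ and arm 1 is not trusted.
2. $u\ge\Delta_j/\ell^2$, arm 1 is trusted, and $u\ge\Delta_2/2$.
3. Either $u<\Delta_j/\ell^2$, or arm 1 is trusted and $u<\Delta_2/2$.

In the first two cases, fix the scale of arm 1. Regularity gives $u\le2\ell\sigma$, so all such rounds together cost $\lesssim n\sigma$. It is enough to show that the event $E$ that such a round occurs satisfies
$$\mathbf P[E]\lesssim\sqrt K\,V/(n\sigma).\tag{14}$$

*Case 1.* Consider the first such round. Since $N_1>\sqrt K\tau_1\ge\sqrt2$,
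$$\sum_{k\ge2}w_{1k}\mathbf 1\{w_{1k}>1/(8K)\}\ge N_1-9/8\ge c\sqrt K\,\tau.\tag{15}$$
Fix $k\ge2$ with $w_{1k}>1/(8K)$, and let $a\le b$ attain (9). Then $|a-x_1|\le\ell\sigma_1$.

The point $y=\max(a,\mu_2)$ lies between $a$ and $\mu_1$. Hence $|y-x_1|\le\ell\sigma_1$, and (13) gives $f_1(y)/f_1(\mu_1)\ge f_1(a)$. Round $y$ down to a point $y'$ of the grid $\mu_2+\eta\mathbb Z$. Since $|y'-\mu_1|\le3\ell\sigma$, this point lies in a deterministic set of size $O(\ell^2)$.

Define $\nu^\pm$ from $\mu$ by setting arm 1 to $y'\pm\eta$. If $y'>\mu_2$, also set arm $k$ to $y'$. In that event $\mu_k\le y'\le a\le b$, so (13) gives $f_k(y')/f_k(\mu_k)\ge f_k(b)$.

In either event the best arm other than arm 1 has mean $y'$, and (12) gives $L^{\nu^\pm}\ge cw_{1k}$. Arm 1 has gap $\eta$ under $\nu^-$, so $\mathbf E_{\nu^-}[T'_1]\le2V/\eta$.

Apply Lemma 1 once for each $k$ and each grid value. Let $Z$ be the $k$th term of (15) when $E$ occurs and $y'$ takes that value, and zero otherwise. Here $g=\eta$, $\delta=2\eta$ and $m\ge n/(2\tau)$, so $\mathbf E[Z]\lesssim V\tau/(n\sigma)$. Summing these bounds and using (15) gives $\sqrt K\tau\,\mathbf P[E]\lesssim KV\tau/(n\sigma)$. This is (14).

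*Case 2.* In the first such round put $b=I_1-x_1\ge0$ and $y=\min(x_1,\mu_2)$. Then $\mu_1-x_1=u+b\le\ell\sigma_1$ and $x_1-y=(\Delta_2-u-b)_+\le u$. By (10),
$$\frac{f_1(y)}{f_1(\mu_1)}\ge\exp\Big(\frac{s_1((u+b)^2-u^2)}2\Big)\ge e^{s_1b^2/2}\ge\frac{\tau_1}{\sqrt K}.$$
Round $y$ down to the grid $\mu_2+\eta\mathbb Z$ and subtract $\eta$. The result $y'$ is at most $\mu_2-\eta$. It is within $3\ell\sigma$ of $\mu_1$, so it has $O(\ell^2)$ possible values.

Let $\nu^-$ and $\nu^+$ be $\mu$ with arm 1 moved to $y'$ and to $\mu_1+\eta$, respectively. By (12), $L^{\nu^-}\ge c\tau/\sqrt K$ and $L^{\nu^+}\ge c$. Also $\mathbf E_{\nu^-}[T'_1]\le2V/\eta$.

For each value of $y'$, apply Lemma 1 to the indicator that $E$ occurs with that value. Here $g=\eta$ and $\delta=4\ell\sigma$, so $m\gtrsim n/\tau$. We obtain
$$\mathbf P[E]\lesssim\frac V\eta\cdot\frac{\sqrt K}\tau\cdot\frac\tau n+\frac V{n\eta},$$
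which gives (14).

*Case 3.* Now fix the played arm $j$, and let $s$ be the scale of that arm. In this case $u<\Delta_j/2$, so
$$I_j\ge I_1\ge\mu_1-u>\mu_j+\Delta_j/2 .$$
By regularity, arm $j$ must be trusted, and $\Delta_j\le4\ell\sigma$.

Put $v=0$ if $u<\Delta_j/\ell^2$. Otherwise let $v$ be $u$ rounded down to a multiple of $\Delta_2/\ell^2$. Then $0\le u-v\le\Delta_j/\ell^2\le4\eta$ and $v\le\Delta_2/2$. The possible values of $v$ form a deterministic set of size $O(\ell^2)$ that does not depend on $j$.

Let $\nu^v$ be $\mu$ with arm 1 lowered by $v$. If $v>0$, then arm 1 is trusted and $x_1\le I_1\le\mu_1-v$. Hence $L^{\nu^v}\ge1$. Every arm keeps at least half of its gap under $\nu^v$, so
$$\sum_k\Delta_k\,\mathbf E_{\nu^v}[T'_k]\le4V.\tag{16}$$

Let $y'$ be the least point of $\eta\mathbb Z$ that is at least $I_j+5\eta$. It is within $3\ell\sigma$ of $\mu_j$, so it has $O(\ell^2)$ possible values. Obtain $\nu^+$ from $\nu^v$ by raising arm $j$ to $y'$. Since $y'\ge\mu_1-v+\eta$, arm $j$ is then best by at least $\eta$. Moreover,
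$$L^{\nu^+}\ge c\,\frac{f_j(I_j)}{f_j(\mu_j)}\gtrsim\frac j{\sqrt K\,\tau}.\tag{17}$$
The first inequality follows from (12) and $L^{\nu^v}\ge1$. For the second, there are two possibilities.

- If $\tau_j\ge\sqrt K$, then (10) gives $f_j(I_j)=\sqrt K/\tau_j\ge j/(\sqrt K\tau_j)$.
- If $\tau_j<\sqrt K$, then $f_j(I_j)=1$. Since arm $j$ is trusted, (11) gives $f_j(\mu_j)\le4\ell^4\sqrt K\tau_j/j$.

Let $E_{j,s,v}$ be the event that a round of this case occurs with the given $j,s,v$. For each value of $y'$, apply Lemma 1 to the indicator that the first such round has that value. Take $\nu^-=\nu^v$, $g=\eta$ and $\delta=3\ell\sigma$. By (17),
$$\mathbf P[E_{j,s,v}]\lesssim\frac\tau n\,\mathbf E_{\nu^v}[T'_j]+\frac{\sqrt K\,\tau V}{jn\sigma}.$$
These rounds cost at most $\Delta_jn/\tau$ in total, and $\Delta_j\le4\ell\sigma$. Their expected cost is thus
$$\lesssim\Delta_j\mathbf E_{\nu^v}[T'_j]+\sqrt K\,V/j .$$
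Sum over $j$ using (16), and then over the $\lesssim1$ values of $s$ and $v$. The total is $\lesssim\sqrt K\,V$. ∎

## 6 Discussion

Our comparison is between worst-case regrets, with the instance chosen before the logger draws its randomness. It says nothing against the instance-dependent guarantees of [14, 4, 11]. For fixed $K$ and $B$, the regret bounds in Theorems 3 and 4 grow like $\sqrt n$. Those in Theorem 5 tend to zero, and the early stops there occur after order $\log n$ observations at constant gaps. That is the amount of history studied in [14].

We use Gaussian rewards, whereas [14] uses bounded ones. The lower bounds remain true if the means are restricted to $[0,1]$. Indeed, the hard instances fit in an interval of length one, and the restriction can only decrease $V(\lambda)$. The proof of Theorem 7 uses both the Gaussian likelihood and the freedom to raise any mean, and we do not claim it for bounded rewards. Both algorithms also need to know $n$ and $M$.

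## 7 Conclusions

For Gaussian arms, and for horizons and histories that are sufficiently large polynomials in $K$, not knowing how the history was collected costs a factor $K^{1/3}$ under randomized collection and $K^{1/2}$ under adaptive collection, up to logarithms. Insisting on optimality for fixed sample sizes raises the cost to nearly $K$ or more. The collection procedure is therefore worth recording along with the data.

The exact logarithmic factors remain open. In particular, we do not know whether the exponent $1/4$ in Theorem 5 is sharp. Extensions to bounded rewards and to an unknown horizon are also open.

## A Appendix: Proof of Theorem 5

**Proof** For large $n$, define $z$ and $\omega$ by
$$\omega=\sqrt{(\log z)/z},\qquad n=\omega z^2e^{z^2/2}.$$
Then $z^2/2\le\log n\le z^2$. Put $r=\lceil z\rceil$. For $1\le i\le r$, put $\sigma_i=1/(r+i)\in[1/(4z),1/z]$ and $g_i=z\sigma_i\in[1/4,1]$. Consecutive $g_i$ differ by at least $1/(16z)$.

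The logger $\lambda_i$ takes $M$ observations of arm 1 and $(r+i)^2$ of arm 2. It stops if $(x_1-x_2)/\sigma_i\in[z,z+1/z]$, and otherwise completes arm 2 to $M$ observations. Let $\bar\lambda$ be the uniform mixture of the $\lambda_i$. In this proof $x_1,x_2$ are the historic means.

Given $\theta=x_1-\mu_2$, the logger $\lambda_i$ stops early with probability $p(\theta/\sigma_i)$. Let $\bar p(\theta)$ be the average of these probabilities. By (5), $p(\theta/\sigma_i)\le Cz^{-1}e^{-z|\theta-g_i|}$. The spacing of the $g_i$ then gives
$$(1+|\theta|)\,\bar p(\theta)\le C/z^2\quad\text{for all }\theta.\tag{18}$$

*Upper bounds for a known logger.* Without an early stop, play the empirically better arm. Since $M\ge n^3$, all terms involving $n\varepsilon$ contribute $O(n^{-1/2})$, which is negligible below.

Under $\lambda_i$, play arm 1 after an early stop. By (6),
$$V(\lambda_i)\le n\sigma_iz^{-2}e^{-z^2/2}+O(n^{-1/2})\le C\omega/z.\tag{19}$$

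Under $\bar\lambda$, pull arm 2 for $q=\lceil1024\log z\rceil$ rounds after an early stop. If the mean of these rewards is at most $x_1-1/16$, commit to arm 1. Otherwise run UCB from scratch. At gap $\Delta$, UCB has regret at most $3\Delta+16(\log n)/\Delta$ [9, Theorem 7.1], and trivially at most $n\Delta$. Its regret is therefore at most $3\Delta+A$, where
$$A=\min\big(16(\log n)/\Delta,\ 4\sqrt{n\log n}\big).$$

Since $\Delta\le|\theta|+\varepsilon$, (18) shows that the $q$ pulls and the term $3\Delta$ contribute at most $Cq/z^2$.

Committing to arm 1 costs at most $n(-\theta)_++n\varepsilon$. For $\theta<0$ it has conditional probability at most $e^{-q/512}\le z^{-2}$. By (6), it contributes $O(\omega/z^3)$.

To bound the contribution of $A$, we may assume $|x_1-\mu_1|\le1/n$, since this fails with probability at most $2e^{-n/2}$. There are three ranges of $\theta$.

- If $\theta\ge1/8$, then $A\le Cz^2$, and UCB is started with conditional probability at most $z^{-2}$. By (18), the contribution is at most $C/z^2$.
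- If $z^{-2}\le\theta<1/8$, then $A\le Cz^4$, and (5) gives $\bar p(\theta)\le e^{-z^2/8}$.
- If $\theta<z^{-2}$, then $A\le4z^2e^{z^2/4}$, and (5) gives $\bar p(\theta)\le Ce^{-z^2/2}$.

The last two ranges contribute $o(z^{-2})$. Therefore
$$V(\bar\lambda)\le C(\log z)/z^2=C\omega^2/z.\tag{20}$$

*Lower bound for an unknown logger.* Let $\nu^i=(0,-g_i)$ and $\nu^+=(0,z^{-2})$. Let $E_i$ be the event that $\lambda_i$ stops early and $|x_1|\le\sigma_i/z$. By (7), $\mathbf P_{\nu^i}[E_i]\ge c/z$.

On $E_i$ we have $|x_2-z^{-2}|/\sigma_i\le z+6/z$. The likelihood ratio of $\nu^+$ to $\nu^i$ is thus at least $ce^{-z^2/2}$. Apply Lemma 1 to arm 2, with $\mu=\nu^-=\nu^i$, $Z=\mathbf 1_{E_i}$, $g=z^{-2}$ and $\delta=1$. Since $g_i\ge1/4$ and $z^2e^{z^2/2}/n=1/\omega$, it gives
$$c/z\le W(\pi,\lambda_i)+R(\pi,\lambda_i,\nu^+)/\omega .$$
The instance $\nu^+$ does not depend on $i$, so averaging over $i$ turns the last regret into $R(\pi,\bar\lambda,\nu^+)$. By (19) and (20), we get $c/z\le C\rho(\pi,\mathcal L_{\rm ad})\,\omega/z$. Hence
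$$\rho(\pi,\mathcal L_{\rm ad})\ge c/\omega\ge c\,(\log n)^{1/4}/\sqrt{\log\log n}.\qquad∎$$
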